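\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{Rmk}{Remark}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\II}{\mathrm{I}}
\newcommand{\DD}{\mathrm{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\fd}{f^{\mathrm{dyn}}}

\title{The Squaring Rule: Space of Dynamic Membership Filters\\ over an Implicit Universe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A general membership problem asks to separate $n$ positive items from $\lambda n$ negative items with false positive rate $\eps$. Li et al.\ determined its static cost, $f(\eps,\lambda)$ bits per positive item. Their filters see the universe of $N=(1+\lambda)n$ items during construction and do not store it. We study the cost when the positive set then changes by insertions and deletions. We assume $n,\lambda\to\infty$, $\eps\to0$ (possibly $\eps=0$), and keys of between $2\log N$ and $o(n)$ bits. Space is worst case, and randomness and time are free. We prove that the optimal cost lies between $f(\eps,\lambda^2/4)+\log e-o(1)$ and $f(\eps,\lambda^2/2)+\log e+o(1)$, a gap of at most $1+o(1)$ bits. Thus updates \emph{square} the negative-positive ratio. The upper bound is optimal up to $o(1)$ (1) when $\eps=0$, (2) when $\eps\lambda^2\to\infty$, and (3) among filters that accept keys outside the universe with probability $O(\eps+\lambda^{-2})$. In particular, dynamic exact membership takes $n\log(e^2\lambda^2/2)\pm o(n)$ bits. This is asymptotically twice the static cost, and the factor of two already arises from insertions alone.
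\end{abstract}

\section{Introduction}\label{sec:intro}

Many membership filters only have to be correct on a known collection of items, such as the keys in a database or the certificates issued so far \cite{chained,crlite,bloomier}. Given a universe $\U$ with $n$ positive and $\lambda n$ negative items, the filter must accept every positive item, and it may accept a negative item with probability $\eps$. Li et al.\ \cite{chained} unified the exact and approximate bounds of \cite{carter} by showing that the static cost per positive item is
\[
f(\eps,\lambda)=g(\lambda)-g(\eps\lambda),\qquad g(x):=(x+1)\log(x+1)-x\log x .
\]
They observed the chain rule $f(\eps,\lambda)=f(\eps',\lambda)+f(\eps/\eps',\eps'\lambda)$ and built ChainedFilter on it. The first limitation they list is that this theory does not extend to dynamic sets.

There are two ways in which a filter can know its universe. An \textbf{explicit} universe, such as $\{1,\dots,N\}$, is known for free. An \textbf{implicit} universe is an arbitrary set of $N$ long keys. It is shown to the filter once, and whatever the filter remembers about it counts as space. ChainedFilter works over implicit universes. For static sets, the two models have the same cost. Over an explicit universe, updates add only lower-order terms to the cost of exact membership \cite{ans}. For ordinary filters with small $\eps$, they add $\log e$ bits per item \cite{klz}.

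We show that over an implicit universe, \textbf{updates change the leading term}. For $\lambda\to\infty$, $\eps\to0$, and keys of between $2\log N$ and $o(n)$ bits, the dynamic cost is
\[
\fd(\eps,\lambda)=\underbrace{f\!\left(\eps,\lambda^2/2\right)}_{\textbf{Static cost at the squared ratio}}+\ \log e
\]
with an error of at most $1+o(1)$ bits. The error is $o(1)$ if $\eps=0$ or $\eps\lambda^2\to\infty$. Up to $O(1)$, a static filter costs $\log\min\{1/\eps,\lambda\}$ bits per item and a dynamic filter costs $\log\min\{1/\eps,\lambda^2\}$. To our knowledge, no lower bound above the static one was known for exact membership in this regime.

The result has limitations. It does not cover constant $\lambda$ or constant $\eps$. For $0<\eps=O(\lambda^{-2})$, we close the last bit only under an assumption on keys outside $\U$. Finally, our matching filter is built by exhaustive search, and we make no claim about running time.

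\medskip\noindent$\bullet$ \textbf{Paper Organization and Key Contributions.}

\textbf{(A, \S\ref{sec:theory})} We state the squaring rule and derive a chain rule for dynamic filters from it.

\textbf{(B, \S\ref{sec:upper})} We prove the upper bound by chaining a static, nearly perfect hash function with a dynamic table of fingerprints.

\textbf{(C, \S\ref{sec:lower})} We prove the lower bounds. They allow the filter to depend on its history and to mix its knowledge of the universe with its knowledge of the positive set in any way.

\textbf{(D, \S\ref{sec:apps})} We draw consequences for retrieval structures and revocation lists.

\section{Squaring Rule Theory}\label{sec:theory}

\subsection{Definition and Notations}

Let $\K$ be a finite key space and let $N=(1+\lambda)n$. A \textbf{dynamic filter} of $m$ bits has at most $2^m$ states and four operations. \textsc{Init} maps a universe $\U\subset\K$ of size $N$ to a state that represents the empty set. \textsc{Insert} and \textsc{Delete} map a state and a key to a new state. \textsc{Query} maps a state and a key to ``yes'' or ``no''. All four may read a free random tape and are otherwise deterministic. In particular, only \textsc{Init} sees $\U$.

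A sequence of updates is \emph{legal} if it uses only keys of $\U$, inserts only absent keys, deletes only present keys, and never has more than $n$ keys present. For every $\U$ and every legal sequence, each present key must be accepted with probability $1$, and each absent key of $\U$ with probability at most $\eps$. Nothing is required for keys outside $\U$. We write $n\fd(\eps,\lambda)$ for the least possible $m$, suppressing the dependence of $\fd$ on $n$ and $\K$.

Fix any constant $C\geqslant4$. We call a filter \textbf{clean} if, after every legal sequence, it also accepts each key outside $\U$ with probability at most $C(\eps+\lambda^{-2})$.

All asymptotic statements refer to a sequence of parameters with
\begin{equation}\label{eq:regime}
n\to\infty,\qquad\lambda\to\infty,\qquad\eps\to0\ \ (\eps=0\text{ is allowed}),\qquad N^2\leqslant|\K|\leqslant2^{o(n)} .
\end{equation}
Logarithms are binary, except that Sections~\ref{sec:upper} and~\ref{sec:lower} measure $f$, $g$, $m$ and all entropies in nats.

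\begin{table}[h]
\centering
\begin{tabular}{cl}
\toprule
\textbf{Symbol}&\textbf{Description}\\
\midrule
$\K,\ \U$&Key space; universe of size $N=(1+\lambda)n$\\
$\mu(Q)$&Density $|Q|/|\K|$ of a set $Q\subset\K$\\
$A(M)$&All keys of $\K$ accepted in state $M$\\
$\Lambda,\ \ell$&$\lambda^2/2$ and $\ln\lambda$\\
$\HH,\ \II,\ \DD$&Entropy, mutual information, deficiency (Section~\ref{sec:setup})\\
\bottomrule
\end{tabular}
\caption{Notation.}
\end{table}

\subsection{Space Bounds}

\begin{theorem}\label{thm:main}\textup{(\textbf{Squaring Rule})} Under \eqref{eq:regime},
\[
f(\eps,\lambda^2/4)+\log e-o(1)\ \leqslant\ \fd(\eps,\lambda)\ \leqslant\ f(\eps,\lambda^2/2)+\log e+o(1).
\]
Moreover:
\begin{enumerate}
\item[(1)] $\fd(0,\lambda)=\log(e^2\lambda^2/2)\pm o(1)$.
\item[(2)] If $\eps\lambda^2\to\infty$, then $\fd(\eps,\lambda)=\log(e/\eps)\pm o(1)$.
\item[(3)] The optimal cost of a clean filter is $f(\eps,\lambda^2/2)+\log e\pm o(1)$ bits per item.
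\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound with a clean filter. Theorem~\ref{thm:exact} gives the lower bound in (1). Theorem~\ref{thm:general} gives the general lower bound and the one in (3). The upper bound in (1) and both bounds in (2) follow because $g(x)=\log(ex)+O(1/x)$ as $x\to\infty$.
\end{proof}

\begin{Rmk}
Since $g$ is increasing, the two general bounds differ by at most $g(\lambda^2/2)-g(\lambda^2/4)+o(1)=1+o(1)$. By (2), seeing the universe in advance is worth only $o(n)$ bits to a dynamic filter as long as $\eps\gg\lambda^{-2}$. A static filter starts to benefit at $\eps\approx\lambda^{-1}$.
\end{Rmk}

\subsection{Chain Rule}

Applying the static chain rule at ratio $\lambda^2/2$ to Theorem~\ref{thm:main} gives its dynamic counterpart.

\begin{corollary}\textup{(\textbf{Dynamic Chain Rule})} Assume \eqref{eq:regime}, and let $\eps'>0$ satisfy $\eps\leqslant\eps'\to0$. Then
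\[
\bigl|\fd(\eps,\lambda)-\fd(\eps',\lambda)-f(\eps/\eps',\eps'\lambda^2/2)\bigr|\leqslant1+o(1).
\]
For the optimal costs of clean filters, the error is $o(1)$.
\end{corollary}

\begin{Rmk}
In the static rule, the second stage deals with $\eps'\lambda n$ false positive \emph{items}. In the dynamic rule, it deals with $\eps'\lambda^2n/2$ colliding \emph{pairs}, because either item of a pair may become positive later.
\end{Rmk}

\section{A Two-Stage Dynamic Filter}\label{sec:upper}

\textbf{Overview.} The first stage is a static hash function $h$, chosen to have unusually few collisions on $\U$. The second stage stores the multiset of values $h(x)$ of the present keys, as in \cite{carter}. A larger range makes the first stage cheaper and the second more expensive. Kuszmaul and Walzer \cite{kw} used this trade-off with an array as the second stage.

The following function appears in both the upper and the lower bounds:
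\[
\phi(a):=\sup_{0\leqslant s<1}\{sa+\eps\ln(1-s)\}=
\begin{cases}a-\eps-\eps\ln(a/\eps),&a>\eps;\\0,&a\leqslant\eps.\end{cases}
\]
It is nondecreasing and $1$-Lipschitz, and $\phi(a)=a$ when $\eps=0$. Differentiation shows that, as $x\to\infty$,
\begin{equation}\label{eq:min}
\min_{a>0}\{\ln(1/a)+x\phi(a)\}=\ln x+1-g(\eps x)=f(\eps,x)+o(1),
\end{equation}
with the minimum at $a=\eps+1/x$.

\textbf{Algorithm.} Put $a=\eps+1/\Lambda$, $\kappa=\lceil n/a\rceil$ and $c=\lfloor\frac{\eps}{n}\binom N2\rfloor$. Call $h:\K\to[\kappa]$ \emph{good} for $\U$ if at most $c$ pairs of $\U$ collide. Let $p$ be the probability that a uniformly random function is good. The tape holds $\lceil2N\ln|\K|/p\rceil$ independent random functions, conditioned on the event that every universe has a good one. By a union bound, this event has probability at least $1/2$.

\textsc{Init} stores the index of the first good function $h$. An update adds or removes one copy of $h(x)$ in a multiset. A query for $x$ tests whether $h(x)$ is in the multiset.

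\begin{theorem}\label{thm:upper}\textup{(\textbf{Space Cost})} Under \eqref{eq:regime}, there is a clean dynamic filter with $m/n\leqslant f(\eps,\Lambda)+1+o(1)$.
\end{theorem}

\begin{proof}
There are $\binom{\kappa+n}{n}\leqslant(e(\kappa+n)/n)^n$ multisets of size at most $n$ over $[\kappa]$.

If $\eps\lambda^2>\ell$, we skip the first stage and use one random function with range $\lceil n/\eps\rceil$. This filter is clean, and its cost per item is $\ln(e/\eps)+o(1)=f(\eps,\Lambda)+1+o(1)$.

Otherwise we use the algorithm above. The law of the tape is invariant under permutations of $\K$, so all pairs of $\U$ are equally likely to collide. Each therefore collides with probability at most $c/\binom N2\leqslant\eps/n$, and the false positive rate is at most $\eps$. The choice of $h$ looks only at values on $\U$. Hence a key outside $\U$ is accepted with probability at most $n/\kappa\leqslant a$ before the conditioning and at most $2a$ after it. So the filter is clean.

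To bound $p$, count the functions that have exactly $c$ disjoint colliding pairs on $\U$ and no other collision:
\[
p\geqslant\frac{(N-2c)^{2c}}{2^c\,c!}\,\kappa^{-c}\prod_{i<N}\Bigl(1-\frac i\kappa\Bigr).
\]
Both $c^2/N$ and $N^3/\kappa^2$ are $O(n\ell^2/\lambda)=o(n)$. Also $N^2/(2\kappa)=n\Lambda a(1+O(1/\lambda))$ and $c=n\Lambda\eps(1+O(1/\lambda))-O(1)$. Stirling's formula now gives
\[
\ln\frac1p\leqslant\frac{N^2}{2\kappa}-c\ln\frac{eN^2}{2\kappa c}+o(n)=n\Lambda\phi(a)+o(n),
\]
where the term with $c$ is zero if $c=0$. Since $\ln(N\ln|\K|)=o(n)$, the two stages together cost $\Lambda\phi(a)+\ln(e/a)+o(1)$ per item. Apply \eqref{eq:min}.
\end{proof}

\begin{Rmk}
The same list construction confirms that an implicit universe adds only $o(n)$ to the \emph{static} cost. Put $c=\lfloor\eps\lambda n\rfloor$ and list random subsets of $\K$ that contain each key independently with probability $(n+c)/N$. Such a set contains all positive items and exactly $c$ negative items with probability at least $\binom{n+c}{n}\big/\bigl((N+1)\binom Nn\bigr)=e^{-nf(\eps,\lambda)-o(n)}$.
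\end{Rmk}

\section{Space Lower Bound}\label{sec:lower}

\subsection{Key Insight}

Let $\eps=0$, and suppose that inserting $n$ keys makes the filter accept a new fraction $a$ of $\K$. The resulting state holds about $n\ln(1/a)$ nats about these keys. Now cut $\U$ into about $\lambda$ blocks of $n$ keys. Any block could have been the inserted one, so the $j$-th block must avoid the $j-1$ sets that the earlier blocks would have produced. A random universe has this property with probability about $e^{-n\Lambda a}$. The initial state must therefore hold $n\Lambda a$ nats about $\U$. This forces $a\lesssim\lambda^{-2}$ up to a logarithmic factor, and Section~\ref{sec:pair} makes the argument precise.

For the sharp bounds we must show that the two kinds of information \emph{add}. The obstacle is that the filter can afford to know a region of density about $1/\lambda$ that avoids $\U$. It may accept keys in that region without error, and this can disguise where the positive keys lie. Section~\ref{sec:core} shows that only a vanishing fraction of the positive keys can be disguised. When $\eps=0$, we simply never delete those keys (Section~\ref{sec:exact}). When $\eps>0$, the updates may not depend on the tape, so we charge for the disguised keys instead (Section~\ref{sec:general}). This is where one bit is lost.

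\subsection{Random Experiment}\label{sec:setup}

\textbf{Reductions.} A filter for ratio $\lambda$ also works for any smaller ratio, by padding the universe, and padding preserves cleanness. If $\eps>0$ and $\lambda$ exceeds $\lambda':=\lfloor\eps^{-1/2}\ln^{1/4}(1/\eps)\rfloor$, we replace $\lambda$ by $\lambda'$. Since $\eps\lambda'^2\to\infty$, the bounds to be proved change by $o(1)$. So we may assume
\[
\eps=O(\ell/\lambda^2)\qquad\text{and}\qquad m\leqslant n(2\ell+3),
\]
where the second inequality is harmless because there is nothing to prove if it fails.

Fix an integer $k$, on which implied constants may depend. Lowering the capacity by less than $k$ changes the bounds on $m$ by $o(n)$, so we assume that $b:=n/k$ is an integer. Put $c_k:=\frac1k\ln(k^k/k!)$. At the end we let $k\to\infty$, so that $c_k\to1$.

\textbf{Keys and runs.} Let $\U$ consist of a uniformly random list of $N$ distinct keys, independent of the tape. Let $M_0$ be the initial state. It does not depend on the order of the list. Split the list into three parts:
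\begin{itemize}
\item the \emph{working keys} $V$, where $n\leqslant|V|\leqslant n\ell^{O(1)}$;
\item $\lceil N/\ell^2\rceil$ \emph{spare keys};
\item the \emph{test keys} $T$, so that $|T|=\lambda n(1-O(\ell^{-2}))$.
\end{itemize}
A \emph{run} is a legal sequence of updates on working keys, starting from $M_0$. If $\eps>0$, it is fixed in advance in terms of positions in the list. If $\eps=0$, it may be chosen by any rule that looks at the tape, $M_0$ and $V$, because the filter is then correct on all legal sequences simultaneously.

\textbf{Deficiency.} All entropies and conditional laws are conditioned on the tape, and ``determined by'' allows the use of the tape. For a tuple $X$ of keys whose length is determined by $Y$, define
\[
\DD(X\mid Y):=\E|X|\cdot\ln|\K|-\HH(X\mid Y)\ \geqslant0 .
\]
The chain rule for entropy gives
\begin{equation}\label{eq:chain}
\DD(X,X'\mid Y)=\DD(X\mid Y)+\DD(X'\mid X,Y),\qquad
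\DD(X\mid Y,Z)=\DD(X\mid Y)+\II(X;Z\mid Y).
\end{equation}
For a single key $x$ and a function $w\geqslant0$ on $\K$ determined by $Y$, Gibbs' inequality and $\ln y\leqslant y-1$ give
\begin{equation}\label{eq:gibbs}
\DD(x\mid Y)\geqslant\E\ln w(x)+1-\E\!\int w\,d\mu .
\end{equation}
We record three consequences.

First, the whole list has deficiency at most $N^2/|\K|\leqslant1$. Hence $\DD(X\mid M,X')\leqslant m+1$ for any state $M$ and any disjoint parts $X,X'$ of the list at fixed positions.

Second, the spare keys contain $\lambda/\ell^{O(1)}$ disjoint tuples of length $|V|$. Each has the same joint law with $(M_0,T)$ as $V$. Their deficiencies given $(M_0,T)$ sum to at most $m+1$, so $\DD(V\mid M_0,T)=o(n)$. Thus, if $X,X'$ are disjoint parts of $V$ whose positions are determined by a variable $\Pi$, then
\begin{equation}\label{eq:indep}
\DD(X\mid\Pi,X',M_0,T)\leqslant\DD(V\mid\Pi,M_0,T)\leqslant\HH(\Pi)+o(n).
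\end{equation}

Third, call a random set $Q\subset\K$ \textbf{thin} if $\E\mu(Q)=O(\ell^3/\lambda)$. \emph{A set that is determined by $(M_0,V,T)$ and contains each spare key with probability $O(\ell/\lambda)$ is thin.} Indeed, \eqref{eq:gibbs} with $w=1-\frac12\mathbf 1_Q$, summed over the spare keys, gives $m+1\geqslant(N/\ell^2)(\frac12\E\mu(Q)-O(\ell/\lambda))$. In particular, $A(M)$ is thin for every state $M$ of a run.

\begin{lemma}\label{lem:loc}\textup{(\textbf{Location})} Let $X$ have at most $t$ keys, and let $Y$ determine its length and a bounded number of sets $Q_i$ with $\E\mu(Q_i)\leqslant\alpha_i$. Assign each key of $X$ to a set that contains it, and let $\nu_i$ be the expected number assigned to $Q_i$. Then
\[
\DD(X\mid Y)\geqslant\sum_i\nu_i\ln(1/\alpha_i)-\sum_i\nu_i\ln(t/\nu_i).
\]
The last sum is $O(t)$. It is $o(t)$ if every $\nu_i/t$ tends to $0$ or $1$.
\end{lemma}

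\begin{proof}
Apply \eqref{eq:gibbs} to each key, conditionally on $Y$, with $w=\sum_i\frac{\nu_i}{t\alpha_i}\mathbf 1_{Q_i}$. The logarithms sum to at least the stated bound. The other terms sum to at least $\E|X|-t\,\E\int w\,d\mu\geqslant0$.
\end{proof}

\subsection{Counting Pairs}\label{sec:pair}

\begin{lemma}\label{lem:pair}\textup{(\textbf{Pair Bound})} Let $B$ be a block of $t\geqslant b$ working keys at fixed positions. Let $Y$ be determined by $M_0$ and the other working keys, and let $M$ be a state of a run that is determined by $(Y,B)$. Then there is a thin set $\Gamma$, determined by $(Y,T)$, that contains each key of $B$ with probability $O(\eps\lambda)$. Moreover, $\delta:=\E\mu(A(M)\setminus\Gamma)$ satisfies
\[
\DD(T\mid Y)\geqslant\bigl(1-O(\ell^{-2})\bigr)\frac{\Lambda n^2}{t}\,\phi(\delta)
\qquad\text{and}\qquad\delta=O\Bigl(\frac{t\ell}{n\lambda^2}\Bigr).
\]
\end{lemma}

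\begin{proof}
Take $r=\lfloor|T|/t\rfloor=O(\lambda)$ disjoint blocks $T_1,\dots,T_r$ of $t$ test keys. Write $M=M(Y,B)$ and put
\[
A_j:=A(M(Y,T_j)),\qquad\Gamma_j:=A_1\cup\dots\cup A_j,\qquad\Gamma:=\Gamma_r .
\]
Swapping $B$ with $T_j$ preserves the law of the list and changes neither $\U$ nor $Y$. Thus $A_j$ is the accepted set after a legal sequence on $(V\setminus B)\cup T_j$. It contains any other key of the list with probability at most $\eps$. A union bound gives the claim about $B$ and, applied to the spare keys, shows that $\Gamma$ is thin.

The same swap gives $\E\mu(A_j\setminus\Gamma_{j-1})=\E\mu(A(M)\setminus\Gamma_{j-1})\geqslant\delta$. Hence $\E\mu(\Gamma_{j-1})\geqslant(j-1)\delta$, while a key $x$ of $T_j$ lies in $\Gamma_{j-1}$ with probability at most $(j-1)\eps$. Apply \eqref{eq:gibbs} with $w=1-s\mathbf 1_{\Gamma_{j-1}}$ and optimize over $s$:
\[
\DD(x\mid Y,T_1,\dots,T_{j-1})\geqslant(j-1)\phi(\delta).
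\]
Summing by \eqref{eq:chain} gives $\DD(T\mid Y)\geqslant t\binom r2\phi(\delta)$, which is the first inequality. The second follows from it, since $\DD(T\mid Y)\leqslant\DD(T\mid M_0,V)\leqslant m+1$ and $\phi(\delta)\geqslant\delta/2-\eps\ln2$.
\end{proof}

\begin{theorem}\label{thm:insert}\textup{(\textbf{Insertions Suffice})} Under \eqref{eq:regime}, an exact filter that supports only insertions has $m/n\geqslant2\ln\lambda-\ln\ln\lambda-O(1)$.
\end{theorem}

\begin{proof}
Let $|V|=n$ and insert $V$ to reach $M$. Apply Lemma~\ref{lem:pair} with $B=V$ and $Y=M_0$. Since $\eps=0$, all of $V$ lies in $A(M)\setminus\Gamma$, which has expected density $O(\ell/\lambda^2)$. By \eqref{eq:indep} and Lemma~\ref{lem:loc},
\[
m\geqslant\II(M;V\mid M_0,T)=\DD(V\mid M,M_0,T)-o(n)\geqslant n(2\ell-\ln\ell-O(1)).\qedhere
\]
\end{proof}

\subsection{Cores}\label{sec:core}

The last proof conditions on $(M_0,T)$ and so discards what $M$ knows about the universe. The next three lemmas let us drop this conditioning. The tool is a \emph{resample} of $X$ given $(M,Y)$: a tuple $X'$ drawn from the conditional law of $X$ given $(M,Y)$, conditionally independent of everything else.

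\begin{lemma}\label{lem:res}\textup{(\textbf{Resampling})} Let $X$ have at most $n$ keys, with length determined by $Y$, and let $X'$ be a resample of $X$ given $(M,Y)$. Let $Q$ be a thin set determined by $(Y,Z)$, and put $\gamma:=\E|X'\cap Q|/n$. Then
\[
\gamma n\,(\ell-O(\ln\ell))\leqslant\DD(X\mid Y)+\II(M;Z\mid Y)+n/\ell .
\]
\end{lemma}

\begin{proof}
We may assume $\gamma\geqslant\ell^{-2}$. By \eqref{eq:chain} and data processing,
\[
\DD(X'\mid Y,Z)=\DD(X'\mid Y)+\II(X';Z\mid Y)\leqslant\DD(X\mid Y)+\II(M;Z\mid Y).
\]
Let $\alpha=\E\mu(Q)$. Applying \eqref{eq:gibbs} to each key with $w=1+(\gamma/\alpha)\mathbf 1_Q$ shows that the left side is at least $\gamma n\ln(\gamma/\alpha)-\gamma n\geqslant\gamma n(\ell-O(\ln\ell))$.
\end{proof}

For the next two lemmas, let $M$ be a state of a run with exactly $n$ present keys. Let $S$ be the tuple of these keys, and suppose that $Y$ determines their positions.

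\begin{lemma}\label{lem:core}\textup{(\textbf{Core})} Let $\Gamma$ be a thin set determined by $(Y,Z)$. Suppose that
\[
\DD(S\mid Y,Z)=o(n),\qquad\E|S\cap\Gamma|=O(n\ell/\lambda),\qquad\E\mu(A(M)\setminus\Gamma)=O(\ell^2/\lambda^2).
\]
Then $(M,Y)$ determines a set $L$, called the \emph{core}, such that $\mu(L)\leqslant\ell^4/\lambda^2$ and $\sigma:=\E|S\setminus L|/n$ satisfies
\[
\sigma\ell n\leqslant\II(M;Z\mid Y)+o(n)=O(n\ln\ell).
\]
If also $\E\mu(A(M))=O(\ell^2/\lambda^2)$, then $\sigma=O(\ell^{-2})$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:loc} with the sets $A(M)\setminus\Gamma$ and $\K$ gives $\DD(S\mid M,Y,Z)\geqslant n(2\ell-O(\ln\ell))$. We also have
\begin{equation}\label{eq:split}
m\geqslant\II(M;Z\mid Y)+\II(M;S\mid Y,Z)=\II(M;Z\mid Y)+\DD(S\mid M,Y,Z)-o(n).
\end{equation}
Therefore $\II(M;Z\mid Y)=O(n\ln\ell)$.

Let $\rho$ be the density, with respect to $\mu$, of a uniformly chosen key of $S$ given $(M,Y)$. Put $L:=\{z:\rho(z)\geqslant\lambda^2/\ell^4\}$, so that $\mu(L)\leqslant\ell^4/\lambda^2$. Let $S'$ be a resample of $S$ given $(M,Y)$. It lies in $A(M)$ and has the same value of $\sigma$. A uniformly chosen key of $S'$ has density $\rho$ even given $Z$. With $\gamma:=\E|S'\cap\Gamma|/n$, we obtain
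\[
\sigma\leqslant\gamma+\frac{\lambda^2}{\ell^4}\,\E\mu(A(M)\setminus\Gamma)=\gamma+O(\ell^{-2}).
\]
Lemma~\ref{lem:res} gives first $\gamma=O(\ln\ell/\ell)$ and then $\gamma\ell n\leqslant\II(M;Z\mid Y)+o(n)$. For the last claim, use $\sigma\leqslant(\lambda^2/\ell^4)\,\E\mu(A(M))$.
\end{proof}

From now on, \textbf{few} means $O(n\ell^{-1/3})$ in expectation. Losing $O(\ln\ell)$ nats on each of few keys costs $o(n)$. The next lemma lets us exclude a thin set without conditioning on the variable $Z$ that defines it.

\begin{lemma}\label{lem:dec}\textup{(\textbf{Decoding})} Suppose that $\DD(S\mid Y)=o(n)$, and that $(M,Y)$ determines a set $L$ with $\mu(L)\leqslant\ell^4/\lambda^2$ that misses few keys of $S$. Let $X_0,X_1$ be disjoint parts of $S$ that together miss few keys. Let $X\subset X_1$ have at most $b$ keys, and let $Y$ determine all these positions. Suppose that
\begin{enumerate}
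\item[(a)] $\DD(X_1\mid Y,X_0,Z)=o(n)$;
\item[(b)] $Q$ is thin and is determined by $(Y,X_0,Z)$;
\item[(c)] $Q'$ is determined by $(M,Y,X_0)$, and $\E|X\cap Q'|\geqslant b-O(n\ell^{-1/3})$;
\item[(d)] $\E\mu(Q'\setminus Q)\leqslant\alpha$, where $\ln(1/\alpha)=2\ell\pm O(\ln\ell)$.
\end{enumerate}
Then $\DD(X\mid M,Y,X_0)\geqslant\E|X|\ln(1/\alpha)-\ell\,\E|X\setminus L|-o(n)$.
\end{lemma}

\begin{proof}
We have
\[
m\geqslant\II(M;X_0\mid Y)+\II(M;Z\mid Y,X_0)+\II(M;X_1\mid Y,X_0,Z).
\]
The first and third terms equal $\DD(X_0\mid M,Y)$ and $\DD(X_1\mid M,Y,X_0,Z)$ up to $o(n)$. By Lemma~\ref{lem:loc} with the sets $L$ and $\K$, they sum to at least $2\ell n-O(n\ell^{2/3})$. So the middle term is $O(n\ell^{2/3})$.

Let $X'$ be a resample of $X$ given $(M,Y,X_0)$. By Lemma~\ref{lem:res}, few keys of $X'$ lie in $Q$. By (c), $\E|X'\cap(Q'\setminus Q)|\geqslant b-O(n\ell^{-1/3})$. Now apply Lemma~\ref{lem:loc} to
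\[
\DD(X\mid M,Y,X_0)=\DD(X'\mid M,Y,X_0,Z),
\]
assigning each key to the first of $Q'\setminus Q$, $L$ and $A(M)$ that contains it. Few keys go to the last two sets. Compared with $\ln(1/\alpha)$, a key assigned to $L$ loses $O(\ln\ell)$. A key assigned to the thin set $A(M)$ loses $\ell+O(\ln\ell)$, and the expected number of such keys is at most $\E|X\setminus L|$.
\end{proof}

\subsection{Exact Membership}\label{sec:exact}

\begin{theorem}\label{thm:exact}\textup{(\textbf{Exact Lower Bound})} Under \eqref{eq:regime}, every dynamic filter with $\eps=0$ has $m/n\geqslant\ln\Lambda+2-o(1)$.
\end{theorem}

\begin{proof}
\textbf{The run.} Let $R=\lceil\sqrt\ell\rceil$ and $V=(B_1,\dots,B_R)$, where $B_i$ has one key $B_i[p]$ for each \emph{slot} $p\in[n]$. Start with $E_0=M_0$ and the set of free slots $J_0=[n]$. Write $\Pi_i=(J_1,\dots,J_i)$. Round $i$ has three steps.
\begin{enumerate}
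\item From $E_{i-1}$, insert $B_i[p]$ for all $p\in J_{i-1}$ in increasing order of $p$. Call the resulting state $M_i$.
\item Let $L_i$ be the core determined by $(M_i,\Pi_{i-1})$, and put $J_i=\{p\in J_{i-1}:B_i[p]\in L_i\}$.
\item Delete $B_i[p]$ for all $p\in J_i$ in decreasing order of $p$. Call the resulting state $E_i$.
\end{enumerate}
Inserted keys that are not deleted in their own round are \emph{frozen} and stay forever. Thus $M_i$ has exactly $n$ present keys.

We check by induction that the cores exist and that $\HH(\Pi_i)=o(n)$. Apply Lemma~\ref{lem:pair} to $M_i$ with $B=V$ and $Y=M_0$. It gives a thin set $\Gamma$, determined by $(M_0,T)$, that contains no working key and satisfies
\begin{equation}\label{eq:coarse}
\E\mu(A(M_i)\setminus\Gamma)=O(R\ell/\lambda^2).
\end{equation}
By \eqref{eq:indep}, Lemma~\ref{lem:core} applies with $Y=\Pi_{i-1}$ and $Z=(M_0,T)$. So round $i$ freezes $O(n\ln\ell/\ell)$ keys in expectation. The constant does not depend on $i$, because this part of the lemma uses only $\DD(S\mid Y,Z)\leqslant n$. A random subset of $[n]$ of that expected size has entropy $O(n\ln^2\ell/\ell)$. Summing over at most $R$ rounds gives, uniformly in $i$,
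\[
\HH(\Pi_i)=O(Rn\ln^2\ell/\ell)=o(n),\qquad F_i:=n-\E|J_i|=O(n\ell^{-1/3}).
\]

We measure what the filter still knows about the unused keys by
\[
q_i:=\frac1n\DD(T,B_{>i}\mid E_i,\Pi_i)+\frac1\ell .
\]
Note that $1/\ell\leqslant q_i=O(\ell)$.

\textbf{The deleted keys.} Fix a round $i$. Let $X^{\mathrm{del}}$ be the keys deleted in this round, and let $X^{\mathrm{fr}}$ be all keys frozen by its end. For $j\in[k]$, put $t=jb$, and let $G_j$ be the state in Step 3 once the slots above $t$ have been processed. It is determined by the block $B_i[1..t]$ and
\[
Y_j:=(E_{i-1},\Pi_{i-1},B_i[t+1..n]).
\]
By \eqref{eq:chain}, $\DD(T\mid Y_j)\leqslant nq_{i-1}$. Lemma~\ref{lem:pair} therefore gives a thin set $\Gamma^{(j)}$, determined by $(Y_j,T)$, with
\[
\E\mu\bigl(A(G_j)\setminus\Gamma^{(j)}\bigr)\leqslant\alpha_j:=(1+o(1))\,\frac jk\cdot\frac{q_{i-1}}{\Lambda}.
\]

Apply Lemma~\ref{lem:dec} to $M_i$ with
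\[
Y=\Pi_i,\qquad L=L_i,\qquad Z=(Y_j,T),\qquad Q=\Gamma^{(j)},\qquad Q'=A(G_j).
\]
Take $X_0$, $X_1$ and $X=X^{(j)}$ to be the parts of $X^{\mathrm{del}}$ in the slots $(t,n]$, $[1,t]$ and $(t-b,t]$, respectively. Condition (a) is an instance of \eqref{eq:indep}. Condition (c) holds because $G_j$ is obtained from $M_i$ by deleting $X_0$, and $X^{(j)}$ is still present in $G_j$. By construction $X^{(j)}\subset L_i$, so the term $\ell\,\E|X\setminus L|$ vanishes.

Sum over $j=k,\dots,1$ by \eqref{eq:chain}. Since $\sum_j(b-\E|X^{(j)}|)=F_i$ and $\ln(1/\alpha_j)=2\ell\pm O(\ln\ell)$, we get
\begin{equation}\label{eq:deleted}
\DD(X^{\mathrm{del}}\mid M_i,\Pi_i)\geqslant\sum_{j=1}^k\E|X^{(j)}|\ln\frac1{\alpha_j}-o(n)
=n\Bigl(\ln\frac{\Lambda}{q_{i-1}}+c_k\Bigr)-2\ell F_i-o(n).
\end{equation}

\textbf{Adding the information.} Reveal $X^{\mathrm{del}}$, then $(T,B_{>i})$, then $M_0$, and then $X^{\mathrm{fr}}$. Dropping the term for $M_0$ gives
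\begin{align*}
m\geqslant{}&\II(M_i;X^{\mathrm{del}}\mid\Pi_i)+\II(M_i;T,B_{>i}\mid\Pi_i,X^{\mathrm{del}})\\
&+\II(M_i;X^{\mathrm{fr}}\mid\Pi_i,X^{\mathrm{del}},T,B_{>i},M_0).
\end{align*}
By \eqref{eq:chain}, each term is a deficiency given $M_i$ minus the same deficiency without $M_i$. The subtracted deficiencies are $o(n)$: the first two are at most $1+\HH(\Pi_i)$, and the third is bounded by \eqref{eq:indep}.

The first term is then bounded below by \eqref{eq:deleted}. The second is at least $nq_i-o(n)$, because $(M_i,\Pi_i,X^{\mathrm{del}})$ determines $E_i$. The third is at least $2\ell F_i-o(n)$ by Lemma~\ref{lem:loc} and \eqref{eq:coarse}, because all frozen keys lie in $A(M_i)\setminus\Gamma$. The contributions of the frozen keys cancel, leaving
\[
m/n\geqslant\ln\Lambda+c_k+q_i-\ln q_{i-1}-o(1),
\]
uniformly in $i$. Since $q-\ln q\geqslant1$,
\[
\frac1R\sum_{i=1}^R(q_i-\ln q_{i-1})\geqslant1+\frac{\ln(q_R/q_0)}{R}=1-o(1).
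\]
Average over the rounds and let $k\to\infty$.
\end{proof}

\subsection{General Membership}\label{sec:general}

For $\eps>0$ we use two ideas of Kuszmaul, Liang and Zhou \cite{klz}: a tree of updates, and decoding from both ends of the insertion order. We also use their numerical inequality, which is Lemma~3.4 of \cite{klz} in the form (7) proved there.

\begin{lemma}[\cite{klz}]\label{lem:klz} For positive $a_1,\dots,a_k$ with sum $a$, there is $s\in\{0,\dots,k\}$ such that
\[
\prod_{j\leqslant s}(a_j+\dots+a_k)\prod_{j>s}(a_{s+1}+\dots+a_j)\leqslant a^k\,k!/k^k .
\]
\end{lemma}

\begin{theorem}\label{thm:general}\textup{(\textbf{General Lower Bound})} Under \eqref{eq:regime}, every dynamic filter has $m/n\geqslant f(\eps,\Lambda/2)+1-o(1)$, and every clean one has $m/n\geqslant f(\eps,\Lambda)+1-o(1)$.
\end{theorem}

\begin{proof}
\textbf{The run.} Let $d=\lceil\ell^6\rceil$. Take the complete $d$-ary tree of depth $k$, and give each node other than the root its own block of $b$ working keys. Traverse the tree depth first. Insert a node's block on entering the node, and delete it on leaving. The $d$ subtrees below the root are the \emph{rounds}.

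Consider any leaf. Let $M$ be the state just after its block is inserted, $S$ the $n$ present keys, and $W$ the other working keys. Let $E$ be the state at the start of the leaf's round, and put $Z=(E,T)$. Lemma~\ref{lem:pair} with $B=S$ and $Y=(E,W)$ gives a thin set $\Gamma$ determined by $(W,Z)$. Put
\[
a:=\E\mu(A(M)\setminus\Gamma)+\frac{1}{\ell\lambda^2}.
\]
Since $\phi$ is $1$-Lipschitz, that lemma yields
\begin{equation}\label{eq:leaf}
\frac1{\ell\lambda^2}\leqslant a=O\Bigl(\frac\ell{\lambda^2}\Bigr),\qquad\DD(T\mid E,W)\geqslant n\Lambda\phi(a)-o(n).
\end{equation}
By \eqref{eq:indep}, Lemma~\ref{lem:core} applies with $Y=W$. So every leaf has a core determined by its own $(M,W)$. All these estimates are uniform over the leaves.

\textbf{Choosing a leaf in each round.} We descend from the top node of the round. Suppose we are at a node $\tau$ of depth $j<k$. Let $G_h$ be the state at $\tau$ after $h$ of its children have been completed, for $0\leqslant h\leqslant d$. Let $L_\tau$ be the core of the last leaf below $\tau$. The sets
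\[
\bigl(L_\tau\cap A(G_h)\cap\dots\cap A(G_d)\bigr)\setminus A(G_{h-1}),\qquad h=1,\dots,d,
\]
are disjoint subsets of $L_\tau$. So for some fixed $h$, the expected density of this set is at most $\ell^4/(d\lambda^2)$. We descend to child $h$ and put
\[
Q_j:=A(G_{h-1}),\qquad Q'_j:=L_\tau\cap A(G_h)\cap\dots\cap A(G_d).
\]
Also put $Q_k=Q'_k=\K$.

From now on, $M,S,W,Z,\Gamma,a$, the core $L$ and its parameter $\sigma$ refer to the leaf reached in this way. Let $S=(B_1,\dots,B_k)$ be the blocks on its path. The sets have three properties.
\begin{enumerate}
\item[(i)] For $j<k$, the set $Q_j$ is thin and is determined by $(E,W,B_{\leqslant j})$. It contains each key of $B_{>j}$ with probability at most $\eps$, because those keys have not yet been inserted.
\item[(ii)] $Q'_j$ is determined by $(M,W,B_{>j})$ and misses few keys of $B_{\leqslant j}$. Indeed, the states $G_h,\dots,G_d$ and the state of the last leaf below $\tau$ are reached from $M$ without touching $B_{\leqslant j}$. These keys are present in all of those states, so they are not needed to compute $L_\tau$.
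\item[(iii)] $\E\mu(Q'_j\setminus Q_j)\leqslant\ell^{-2}\lambda^{-2}$.
\end{enumerate}

\textbf{Decoding the leaf.} Partition $A(M)\setminus\Gamma$ into sets $C_1,\dots,C_k$, putting a key in $C_j$ if $Q_j$ is the first of $Q_1,\dots,Q_k$ that contains it. Put $a_j:=\E\mu(C_j)+1/(k\ell\lambda^2)$, so that $\sum_ja_j=a$. Take $s$ from Lemma~\ref{lem:klz}, and reveal the blocks in the order
\[
B_1,\dots,B_s,\ B_k,B_{k-1},\dots,B_{s+1}.
\]
Just before $B_j$ is revealed, the unrevealed blocks are $X_1=(B_u,\dots,B_v)$, where $[u,v]=[j,k]$ if $j\leqslant s$ and $[u,v]=[s+1,j]$ otherwise. Let $X_0$ be the revealed blocks, and put
\[
Q:=\Gamma\cup Q_1\cup\dots\cup Q_{u-1},\qquad Q':=A(M)\cap Q'_v,\qquad\alpha_j:=a_u+\dots+a_v .
\]
We have $Q'\setminus Q\subset C_u\cup\dots\cup C_v\cup(Q'_v\setminus Q_v)$. By (iii), $\E\mu(Q'\setminus Q)\leqslant\alpha_j$ once $\ell\geqslant k$. Together with (i), (ii) and \eqref{eq:indep}, this verifies the hypotheses of Lemma~\ref{lem:dec} with $Y=W$. Hence
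\[
\DD(B_j\mid M,W,X_0)\geqslant b\ln(1/\alpha_j)-\ell\,\E|B_j\setminus L|-o(n).
\]

If we also condition on $Z$, the middle term is not needed. A key of $B_j$ lies in $Q$ with probability $O(\ell/\lambda)$. Apply Lemma~\ref{lem:loc} with the sets $Q'\setminus Q$, $A(M)\setminus\Gamma$ and $\K$, in this order. Few keys go to the second set, and $O(n\ell/\lambda)$ go to the third in expectation. Hence
\[
\DD(B_j\mid M,W,X_0,Z)\geqslant b\ln(1/\alpha_j)-o(n).
\]
Summing both inequalities over $j$ and using Lemma~\ref{lem:klz}, we get
\begin{align}
\DD(S\mid M,W)&\geqslant n\bigl(\ln(1/a)+c_k-\sigma\ell\bigr)-o(n),\label{eq:unc}\\
\DD(S\mid M,W,Z)&\geqslant n\bigl(\ln(1/a)+c_k\bigr)-o(n).\label{eq:con}
\end{align}

\textbf{Adding the information.} By \eqref{eq:leaf}, the values of $\ln a$ in the $d$ rounds lie in an interval of length $O(\ln\ell)$. So some round is followed by a round whose value $a'$ satisfies $\ln(1/a)\geqslant\ln(1/a')-o(1)$. Primes refer to the later round.

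The pair $(M,V)$ determines $(E',W')$. Therefore
\[
m+1\geqslant\DD(S,T\mid M,W)\geqslant\DD(S\mid M,W)+\DD(T\mid E',W'),
\]
and \eqref{eq:leaf} and \eqref{eq:unc} give
\begin{equation}\label{eq:one}
m/n\geqslant\ln(1/a')+c_k+\Lambda\phi(a')-\sigma\ell-o(1).
\end{equation}
On the other hand, \eqref{eq:split}, Lemma~\ref{lem:core} and \eqref{eq:con} give
\begin{equation}\label{eq:two}
m/n\geqslant\ln(1/a')+c_k+\sigma\ell-o(1).
\end{equation}
Averaging the two inequalities eliminates $\sigma$. By \eqref{eq:min},
\[
m/n\geqslant\ln(1/a')+\tfrac12\Lambda\phi(a')+c_k-o(1)\geqslant f(\eps,\Lambda/2)+c_k-o(1).
\]

If the filter is clean, then $\E\mu(A(M))\leqslant n/|\K|+O(\eps+\lambda^{-2})=O(\ell/\lambda^2)$. Lemma~\ref{lem:core} gives $\sigma\ell=o(1)$, so \eqref{eq:one} and \eqref{eq:min} yield $m/n\geqslant f(\eps,\Lambda)+c_k-o(1)$. Finally, let $k\to\infty$.
\end{proof}

\section{Applications}\label{sec:apps}

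Both statements in this section assume \eqref{eq:regime}.

\textbf{Sparse value-dynamic retrieval.} Suppose that $N$ fixed keys carry Boolean values that can be updated, with at most $n$ values equal to $1$ at any time. This is our problem with $\eps=0$. The values alone have entropy $n\log(e\lambda)+o(n)$ bits. By Theorem~\ref{thm:main}, the optimal redundancy is $n\log(e\lambda/2)\pm o(n)$ bits. It is attained by a perfect hash function with about $\lambda N/2$ slots, combined with a compressed set of occupied slots.

\textbf{Revocation lists.} A filter such as CRLite \cite{crlite} separates the revoked certificates from the other issued ones. Suppose that the issued certificates are fixed, and that a client is sent only the identifier of each newly revoked certificate. By Theorem~\ref{thm:insert}, a client that stays exact needs $(2-o(1))n\log\lambda$ bits, whichever elementary filters it combines. To approach the static size, its updates need additional information, for example from a server that holds the universe.

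\section{Related Work}

\subsection{Approximate Membership Filters}

Carter et al.\ \cite{carter} gave the static bounds and introduced fingerprint filters. Lovett and Porat \cite{lp} separated dynamic from static filters at constant $\eps$, and Chen, Shen and Yu \cite{csy} proved such a separation when duplicate insertions are forbidden. Kuszmaul and Walzer \cite{kw} proved an additive gap of $\Omega(n)$ bits for small $\eps$.

Kuszmaul, Liang and Zhou \cite{klz} then proved the sharp bound $n\log(e/\eps)-o(n)$ for $\eps\to0$ and universes of size $\omega(n/\eps)$. Applied to one fixed $\U$, their theorem gives part (2) of Theorem~\ref{thm:main} when $\eps\lambda\to\infty$. We extend that range to $\eps\lambda^2\to\infty$ for implicit universes. Section~\ref{sec:general} uses their tree and decoding order, and the shrinking accepted sets in Section~\ref{sec:exact} follow their explanation of the $\log e$ term.

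\subsection{Exact Membership Filters}

The dynamic dictionaries of Arbitman, Naor and Segev \cite{ans} are within a factor $1+o(1)$ of the static bound. Li et al.\ \cite{chained} rely on this in their discussion of dynamic membership. That result concerns explicit universes, and Theorem~\ref{thm:main} shows that it does not carry over to implicit ones. Bloomier filters \cite{bloomier} can change the values of a fixed key set, using $\Omega(N)$ bits. Wen et al.\ \cite{aqf} prove a lower bound for static yes/no lists and support dynamic lists with the help of a large reverse map.

The closest earlier work is on value-dynamic retrieval, formalized in \cite{kw}. Hu, Kuszmaul, Liang and Zhou \cite{hklz} proved that minimal perfect hashing is optimal for it when the value length tends to infinity. They also determined, up to a constant factor, the redundancy when only a subset of the keys, designated in advance, may change. In our problem any key may change, but only $n$ are positive at a time, and the entire structure has $o(N)$ bits.

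Lemma~\ref{lem:pair} reveals the universe step by step and excludes keys that conflict with those already revealed. This kind of counting underlies the bounds for perfect hashing \cite{mehlhorn,fk} and is applied to general data structures in \cite{hklz}. The cores and the freezing argument are what allow us to add its result to the information about a sparse positive set.

\section{Conclusion}

In the regime \eqref{eq:regime}, a dynamic filter over an implicit universe costs as much as a static filter with ratio $\lambda^2/2$, plus $\log e$ bits per item, with an error of at most $1+o(1)$ bits per item. The error vanishes for exact membership, for $\eps\lambda^2\to\infty$, and for clean filters. We do not know whether a filter that is not clean can save part of the remaining bit when $0<\eps=O(\lambda^{-2})$. The cases of constant $\lambda$ and constant $\eps$ also remain open.

\end{document}
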